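# On Fixed-Time Stability and Settling-Time Recovery for a Class of Singularly Perturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite Lyapunov theorem of Tang, Krstic and Poveda certifies fixed-time stability of singularly perturbed systems. It needs a differentiable quasi-steady state and global interconnection inequalities, and it does not compare the settling time with that of the reduced system. We study continuous systems whose reduced and boundary layer dynamics are globally asymptotically stable, and impose further conditions only near the origin and near infinity. At each of these two places, it suffices to have either the interconnection inequalities, with a relaxed constant, or a homogeneous approximation with stable reduced and boundary layer dynamics and suitably ordered degrees. The second option needs no interconnection inequality and no differentiability. We prove fixed-time stability for small $\varepsilon$ and show that the worst-case settling time is asymptotically no larger than that of the reduced system. It converges to the latter if the reduced solutions are unique. In the homogeneous case, under Hölder and sector conditions, the fast dynamics cost no more time than a relative disturbance of size $O(\varepsilon^\gamma)$ on the reduced system, with an explicit $\gamma$. Planar examples show that this exponent, the degree inequalities and the relaxed constant cannot be improved.

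## I. Introduction

### A. Literature Review

Actuators, filters and inner loops are often left out of a design because they are fast. The usual model for justifying this is

$$\dot x=f(x,z),\qquad \varepsilon\dot z=g(x,z),\tag{1}$$

where $x\in\mathbb R^N$ is slow, $z\in\mathbb R^M$ is fast, and $\varepsilon>0$ is small. Tikhonov's theorem [2] compares (1) with a reduced system in which $z$ sits at its quasi-steady state $h(x)$. The composite Lyapunov method of Saberi and Khalil [3] deduces asymptotic stability of (1) from Lyapunov functions for the reduced and boundary layer dynamics.

Fixed-time stability [4], [5] asks for more: every solution must reach the origin within a common time. Tang, Krstic and Poveda [1, Thm. 1] adapted the composite method to this property. They later treated inputs [6] and gave a small-gain theorem that needs no time scale separation [7]. Three issues remain.

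First, the settling-time bounds in these works are not shown to approach the settling time of the reduced system, which is the quantity that the designer has tuned. The dependence of such bounds on those of the subsystems is raised as a question in [7, Remark 2].

Second, [1] and [6] require $h\in C^1$. This excludes every locally Lipschitz $f$, because a locally Lipschitz reduced system cannot reach its equilibrium in finite time. In particular, it excludes a smooth plant driven by a fixed-time controller through a fast actuator.

Third, the interconnection inequalities must be checked globally for each system. The conclusions of [1] propose studying their connection with homogeneity.

The closest work on homogeneity is by Mendoza-Avila, Efimov, Fridman and Moreno [8]. For homogeneous subsystems, they obtain global asymptotic stability when the degrees agree, and local or practical stability otherwise. A homogeneous system of a single nonzero degree is never globally fixed-time stable, so we use the two homogeneous approximations of Andrieu, Praly and Astolfi [4].

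### B. Contributions

We assume globally asymptotically stable reduced and boundary layer dynamics, and prove the following.

1. **Stability and settling time (Theorem 1).** Near the origin, and separately near infinity, we require either a relaxed form of the inequalities of [1] or a suitable homogeneous approximation. Then (1) is fixed-time stable for small $\varepsilon$. If the reduced solutions are unique, the worst-case settling time of (1) converges to the exact worst-case settling time of the reduced system. The theorem contains [1, Thm. 1], and its conclusion is stronger even under the hypotheses of that result.
2. **Rate (Theorem 2).** With homogeneous approximations at both places, and under Hölder and sector conditions, the fast dynamics cost at most as much time as a relative disturbance of size $O(\varepsilon^\gamma)$. The initial layer adds nothing to this bound, so $\gamma$ can exceed one.
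3. **Sharpness (Theorem 3).** The exponent $\gamma$, the degree inequalities and the interconnection constant are optimal.

Two ingredients are not new. Lemma 2 is a form of Tikhonov's theorem that tolerates perturbations of the vector fields, in the spirit of [9], [10]. Iterating a contraction across dilations is a standard argument for homogeneous systems [11]. Continuity of settling times for homogeneous inclusions, without two time scales, is studied in [12].

Section II gives preliminaries and Section III the main results. Sections IV and V treat a gradient flow and a high-order example, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $\zeta=(x,z)$ and $\lceil s\rfloor^p=|s|^p\operatorname{sign}(s)$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, with closed unit balls $\mathbb B$ and $\mathcal Q$. Vector fields are continuous, and their closeness and convergence refer to uniform convergence on compact sets. Solutions are maximal and need not be unique. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $\varepsilon$, on the solution, or on the scale $\lambda$ introduced below. We write $a\asymp b$ if $cb\le a\le Cb$.

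### B. Fixed-Time Stable Systems

An equilibrium is *globally asymptotically stable* (GAS) if it is Lyapunov stable and every solution is complete and converges to it.

**Definition 1.** The *settling time* of a solution is $T[\zeta]=\inf\{t\ge0:\zeta(s)=0\ \ \forall s\ge t\}$. The origin is *fixed-time stable* if it is GAS and the supremum of $T[\zeta]$ over all solutions is finite. □

We use Kurzweil's converse theorem [13], [14].

**Lemma 1.** A GAS equilibrium of a continuous vector field admits a smooth, positive definite, radially unbounded Lyapunov function whose derivative is negative away from the equilibrium. □

## III. Main Results

### A. Fixed-Time Stability and Settling-Time Recovery

Call $(f,g)$ a *Tikhonov pair* if there is a continuous map $h$ with $h(0)=0$ and the following two properties. For each fixed $x$, the point $h(x)$ is a GAS equilibrium of the boundary layer dynamics

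$$dz/d\tau=g(x,z),\tag{2}$$

and the origin is GAS for the reduced dynamics

$$\dot x=F(x):=f(x,h(x)).\tag{3}$$

**Assumption 1.** The pair $(f,g)$ in (1) is a Tikhonov pair. □

Let $y=z-h(x)$. Let $T_\varepsilon^*$ and $T_0^*$ be the suprema of the settling times of (1) and (3), respectively.

The remaining conditions concern the two *ends* $e\in\{0,\infty\}$. "Near $0$" means in some ball about $\zeta=0$, and "near $\infty$" means outside some ball. The first condition is a localized form of the one in [1].

**Condition (C$_e$).** The map $h$ is $C^1$. There are $C^1$ functions $V(x)$ and $W(x,y)$, bounded above and below by $\mathcal K_\infty$ functions of $|x|$ and $|y|$ respectively, such that near $e$

$$\begin{aligned}
\tfrac{\partial V}{\partial x}F&\le-k_1V^{a_1}-k_2V^{a_2},\\
\tfrac{\partial W}{\partial y}g&\le-\kappa_1W^{b_1}-\kappa_2W^{b_2},\\
I_i&\le\chi_i\tilde V\tilde W+\delta_i\tilde V^2+c_i\tilde W^2,\qquad i=1,2.
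\end{aligned}\tag{4}$$

Here $k_i,\kappa_i>0$, $a_1,b_1\in(0,1)$, $a_2,b_2>1$, $\chi_i,\delta_i,c_i\in\mathbb R$, and

$$I_1=\tfrac{\partial V}{\partial x}(f-F),\qquad I_2=\big(\tfrac{\partial W}{\partial x}-\tfrac{\partial W}{\partial y}\tfrac{\partial h}{\partial x}\big)f,$$

$$\tilde V=V^{a_1/2}+V^{a_2/2},\qquad \tilde W=W^{b_1/2}+W^{b_2/2}.$$

Moreover, $\delta_1<k_1$ if $e=0$, and $\delta_1<k_2$ if $e=\infty$. □

For the second condition, take positive weights $r_1,\dots,r_{N+M}$ and let $D_\lambda=\operatorname{diag}(\lambda^{r_i})$. The same symbol denotes the blocks acting on $x$ and on $z$. Given degrees $\mu,\nu$, define

$$f_\lambda(\zeta)=\lambda^{-\mu}D_\lambda^{-1}f(D_\lambda\zeta),\qquad g_\lambda(\zeta)=\lambda^{-\nu}D_\lambda^{-1}g(D_\lambda\zeta).\tag{5}$$

**Condition (H$_e$).** For some weights and degrees $\mu=\mu_e$, $\nu=\nu_e$, the pair $(f_\lambda,g_\lambda)$ converges to a Tikhonov pair as $\lambda\to e$. Moreover,

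$$\nu_0\le\mu_0<0\quad\text{if }e=0,\qquad 0<\mu_\infty\le\nu_\infty\quad\text{if }e=\infty.\tag{6}$$

□

The inequalities (6) say that the fast dynamics stay at least as fast as the slow ones at every scale. Their directions agree with the trichotomy in [8].

**Assumption 2.** For each $e\in\{0,\infty\}$, at least one of (C$_e$) and (H$_e$) holds. □

**Theorem 1.** Under Assumptions 1 and 2:

(a) There is $\varepsilon^*>0$ such that the origin of (1) is fixed-time stable for all $\varepsilon\in(0,\varepsilon^*)$, with $T_\varepsilon^*$ bounded uniformly in $\varepsilon$.

(b) $\limsup_{\varepsilon\to0}T_\varepsilon^*\le T_0^*$.

(c) Suppose that (3) has unique solutions in forward time, and let $T_0(x_0)$ be the settling time from $x_0$. Then
$$\lim_{\varepsilon\to0}T_\varepsilon^*=T_0^*.$$
Also, $T[\zeta]-T_0(x(0))\to0$ uniformly over the solutions starting in any given compact set. □

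**Remark 1.** The hypotheses of [1, Thm. 1] are that (4) holds globally and that either $\delta_1<\frac12\min\{k_1,k_2\}$ or $\delta_2<0$. The second alternative never occurs. Indeed, $W$ is minimal at $y=0$, so $I_2(x,0)=0$, which forces $\delta_2\ge0$. Those hypotheses therefore imply Assumption 1, (C$_0$) and (C$_\infty$), and the factor $\frac12$ can be dropped. Part (b) then gives

$$\limsup_{\varepsilon\to0}T^*_\varepsilon\le T_0^*\le\int_0^\infty\frac{dv}{k_1v^{a_1}+k_2v^{a_2}},$$

whatever the admissible values of the interconnection constants.

We prove Theorem 1 through two lemmas.

**Lemma 2.** Let $(f,g)$ be a Tikhonov pair and $K$ a compact set. Consider the solutions of $\dot x=\hat f(x,z)$, $\varepsilon\dot z=\hat g(x,z)$ that start in $K$.

(a) There is a compact set $K'$ with the following property. For each $\delta>0$ there is $\bar\tau>0$ such that, if $\varepsilon$ is small and $(\hat f,\hat g)$ is close to $(f,g)$, these solutions are complete, stay in $K'$, and satisfy $|z(t)-h(x(t))|\le\delta$ for $t\ge\bar\tau\varepsilon$.

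(b) Every sequence of such solutions with $\varepsilon\to0$ and $(\hat f,\hat g)\to(f,g)$ has a subsequence along which $x$ converges locally uniformly to a solution $\bar x$ of (3), and $z(t)\to h(\bar x(t))$ for each $t>0$.

(c) For each neighborhood $U$ of the origin there is $T>0$ such that $\zeta(T)\in U$ if $\varepsilon$ is small and $(\hat f,\hat g)$ is close to $(f,g)$. □

*Proof:* Let $V$ be a Lyapunov function for (3) given by Lemma 1. Choose $v$ with $V(x)\le v$ on $K$, and put $X=\{V\le v+1\}$. Let $Z$ be a compact set containing $h(X)+\mathbb B$ and the $z$-projection of $K$. Choose $\delta_0\le1$ such that $\frac{\partial V}{\partial x}f<0$ on the compact set $\{V=v+1,\ |y|\le\delta_0\}$. This inequality persists for $\hat f$ close to $f$. It suffices to treat $\delta\le\delta_0$ and to let $K'$ depend on $\delta$, since the set obtained for $\delta_0$ then serves for every $\delta$.

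For $p\in X$, let $W_p(z)$ be a Lyapunov function for (2) at $x=p$. Choose $0<d_p<c_p$ with

$$Z\subset\{W_p<c_p\},\qquad \{W_p\le d_p\}\subset h(p)+\tfrac\delta2\mathbb B.$$

By compactness there are $m_p>0$ and $\rho_p\in(0,\frac12)$ such that, for $\hat g$ close to $g$,

$$\tfrac{\partial W_p}{\partial z}\hat g(x,z)\le-m_p,\qquad |h(x)-h(p)|\le\tfrac\delta2$$

whenever $|x-p|\le2\rho_p$ and $d_p\le W_p(z)\le c_p$. Cover $X$ by finitely many balls $\{|x-p|<\rho_p\}$. With $p$ ranging over their centers, set

$$K'=(X+\mathbb B)\times\bigcup_p\{W_p\le c_p\},\qquad \bar\tau=\max_p\frac{c_p}{m_p},\qquad \sigma=\min_p\frac{\rho_p}{L},$$

where $L$ bounds $|\hat f|$ on $K'$ for all $\hat f$ close to $f$.

Suppose $\zeta(t_0)\in X\times Z$, and pick a center with $|x(t_0)-p|<\rho_p$. While $|x-p|\le2\rho_p$, the value $W_p(z)$ cannot exceed $c_p$, so $|\dot x|\le L$. Hence the solution exists and stays in $K'$ on $[t_0,t_0+\sigma]$. On this interval $W_p(z)$ decreases at rate at least $m_p/\varepsilon$ whenever it is at least $d_p$. Thus

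$$|y|\le\delta\quad\text{on }[t_0+\bar\tau\varepsilon,\ t_0+\sigma].\tag{7}$$

Take $\varepsilon$ so small that $\bar\tau\varepsilon\le\sigma/2$ and $x$ cannot leave $X$ during $[0,\bar\tau\varepsilon]$. Afterwards, $x$ cannot leave $X$ while $|y|\le\delta$, and these two properties imply $z\in Z$. Applying (7) successively at $t_0=0,\sigma/2,\sigma,\dots$ proves (a).

For (b), the slow components are uniformly Lipschitz and $y(t)\to0$ for each $t>0$. The Arzelà–Ascoli theorem and dominated convergence give the claim. For (c), use $V$ to choose $T>0$ such that $(\bar x(T),h(\bar x(T)))$ is interior to $U$ for every solution of (3) starting in $X$. A sequence of counterexamples would contradict (b). ■

**Lemma 3.** Under Assumptions 1 and 2, there is $\varepsilon_0>0$ with the following property. For every $\vartheta>0$ there are a neighborhood $U$ of the origin and a compact set $K$ such that, for all $\varepsilon\le\varepsilon_0$:

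(i) every solution of (1) starting in $U$ stays in $\vartheta\mathbb B$ and has $T[\zeta]\le\vartheta$;

(ii) every solution of (1) visits $K$ at some time $t\le\vartheta$. □

*Proof:* We derive (i) from the condition at $0$ and (ii) from the condition at $\infty$.

*Case (C$_e$).* Let $i=1$ if $e=0$, and $i=2$ if $e=\infty$. We may assume $\delta_1,\delta_2\ge0$. Choose $w>0$ with $\delta_1+w\delta_2<k_i$, and let $\Psi=V+wW$. This function is positive definite, radially unbounded in $\zeta$, and independent of $\varepsilon$. Young's inequality gives $I_1+wI_2\le k'\tilde V^2+C\tilde W^2$ with $k'<k_i$. Since $\tilde W^2\le2(W^{b_1}+W^{b_2})$, for all small $\varepsilon$ we have, near $e$,

$$\dot\Psi\le-k_iV^{a_i}+k'\tilde V^2-W^{b_i}.$$

Now $\tilde V^2/V^{a_i}\to1$ as $V\to e$. For $e=0$ this gives $\dot\Psi\le-c(V^{a_1}+W^{b_1})$ near the origin. For $e=\infty$ it gives $\dot\Psi\le C-c(V^{a_2}+W^{b_2})$ near infinity. Because $\max\{V,wW\}\ge\Psi/2$, we obtain, respectively,

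$$\dot\Psi\le-c\Psi^{\max\{a_1,b_1\}}\ \text{ for small }\Psi,\qquad \dot\Psi\le-c\Psi^{\min\{a_2,b_2\}}\ \text{ for large }\Psi.$$

Integration yields (i) and (ii).

*Case (H$_e$).* The rescaled solution $\tilde\zeta(s)=D_\lambda^{-1}\zeta(t_0+\lambda^{-\mu}s)$ satisfies

$$\frac{d\tilde x}{ds}=f_\lambda(\tilde\zeta),\qquad \varepsilon_\lambda\frac{d\tilde z}{ds}=g_\lambda(\tilde\zeta),\qquad \varepsilon_\lambda:=\varepsilon\lambda^{\mu-\nu}.\tag{8}$$

By (6), $\varepsilon_\lambda\le\varepsilon$ for $\lambda$ between $1$ and $e$. Apply Lemma 2(a),(c) to the limit pair, with the sets $\mathcal Q$ and $D_{1/2}\mathcal Q$. We obtain $K'$ and $T$ such that, for small $\varepsilon$ and all $\lambda$ near $e$, the inclusion $\zeta(t_0)\in D_\lambda\mathcal Q$ implies

$$\zeta(t)\in D_\lambda K'\ \ \forall t\ge t_0,\qquad \zeta(t_0+T\lambda^{-\mu})\in D_{\lambda/2}\mathcal Q.$$

For $e=0$, iteration shows that solutions from $D_\lambda\mathcal Q$ stay in $D_\lambda K'$ and vanish from time $T\sum_{j\ge0}(2^{-j}\lambda)^{|\mu_0|}=C\lambda^{|\mu_0|}$ on. For $e=\infty$, it shows that every solution visits $D_\lambda\mathcal Q$ by time $T\sum_{j\ge1}(2^j\lambda)^{-\mu_\infty}=C\lambda^{-\mu_\infty}$. Letting $\lambda\to e$ gives (i) and (ii). ■

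*Proof of Theorem 1:* Take $U$ and $K$ from Lemma 3 with $\vartheta=1$, and $T$ from Lemma 2(c). For small $\varepsilon$, every solution visits $K$, then enters $U$, and then vanishes, so $T_\varepsilon^*\le T+2$. Lyapunov stability follows from Lemma 3(i). This proves (a).

Next let $\varepsilon_n\to0$, and let $\zeta_n$ be solutions with bounded initial conditions. Pass to a subsequence as in Lemma 2(b). We claim that

$$T[\zeta_n]\to T[\bar x].\tag{9}$$

If $t>\liminf T[\zeta_n]$, then infinitely many $x_n$ vanish on $[t,\infty)$, and so does $\bar x$. Thus $T[\bar x]\le\liminf T[\zeta_n]$. If $t>T[\bar x]$, then $\zeta_n(t)\to(0,h(0))=0$, and Lemma 3(i) gives $\limsup T[\zeta_n]\le t$. This proves (9).

For any $\vartheta>0$, Lemma 3(ii) gives a compact set $K$ with

$$T_\varepsilon^*\le\vartheta+\sup\{T[\zeta]:\zeta(0)\in K\}.$$

By (9), the upper limit of the last supremum is at most $T_0^*$. This proves (b).

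Under uniqueness, (9) says that $T[\zeta_n]\to T_0(x_0)$ whenever $\varepsilon_n\to0$ and $\zeta_n(0)\to(x_0,z_0)$. Hence $\liminf T_\varepsilon^*\ge T_0(x_0)$ for every $x_0$, and so $T_\varepsilon^*\to T_0^*$. A diagonal argument shows that $T_0$ is continuous, and the uniform convergence follows by compactness. ■

### B. Rate of Recovery

In this subsection both (H$_0$) and (H$_\infty$) hold. The symbols $D_\lambda,\mu,\nu,f_\lambda,g_\lambda$ use the data of the end $0$ when $\lambda\le1$, and those of the end $\infty$ when $\lambda>1$. Put $h_\lambda(x)=D_\lambda^{-1}h(D_\lambda x)$ and $\mathcal A=\{x:\frac12\le|x|_\infty\le2\}$. The *scale* of $x$ is

$$\|x\|=\inf\{\lambda>0:|D_\lambda^{-1}x|_\infty\le1\},$$

and $\|\zeta\|$ is defined in the same way.

**Assumption 3.** There are $\theta,\eta\in(0,1]$ and $\beta>0$ with the following property. For each $R>0$ there are $c,L>0$ such that, for all $\lambda>0$, $x,x'\in\mathcal A$ and $|z|\le R$, with $y=z-h_\lambda(x)$,

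$$\begin{aligned}
&|h_\lambda(x)-h_\lambda(x')|\le L|x-x'|^\eta,\\
&|f_\lambda(x,z)-f_\lambda(x,h_\lambda(x))|\le L|y|^\theta,\\
&y^\top g_\lambda(x,z)\le-c|y||g_\lambda(x,z)|,\qquad |g_\lambda(x,z)|\ge c|y|^\beta.
\end{aligned}\tag{10}$$

□

We compare (1) with the reduced system under a measurable relative disturbance:

$$\dot x=F(x)+\lambda^{\mu}D_\lambda d(t),\qquad \lambda=\|x\|,\quad |d(t)|\le\Delta.\tag{11}$$

Let $\mathcal T(\Delta)$ be the supremum of the lengths of the intervals on which some solution of (11) avoids the origin. Note that $\mathcal T(0)=T_0^*$.

**Theorem 2.** Suppose that Assumptions 1 and 3, (H$_0$) and (H$_\infty$) hold. Then, for some $C$ and all small $\varepsilon$,

$$T_\varepsilon^*\le\mathcal T(C\varepsilon^\gamma),\qquad \gamma=\frac{\theta\eta}{1-\eta+\eta\beta}.\tag{12}$$

Suppose in addition that a $C^1$ function $\Theta:\mathbb R^N\setminus\{0\}\to[0,\bar T]$ satisfies

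$$\nabla\Theta^\top F\le-1,\qquad \sup_{x\ne0}\|x\|^\mu\,|D_{\|x\|}\nabla\Theta(x)|<\infty.\tag{13}$$

Then $T_\varepsilon^*\le\bar T+O(\varepsilon^\gamma)$. □

No term for the initial layer appears in (12). For example, $\theta=\eta=1$ and $\beta=\frac13$ give $\gamma=3$, although the layer can last a time of order $\varepsilon$.

*Proof:* Let $\underline r$ and $\bar r$ be the smallest and largest weights at the two ends. For $\lambda'\ge\lambda$, the diagonal entries of $D_\lambda^{-1}D_{\lambda'}$ lie between $(\lambda'/\lambda)^{\underline r}$ and $(\lambda'/\lambda)^{\bar r}$. Hence $|D_\lambda^{-1}x|_\infty\asymp1$ implies $\|x\|\asymp\lambda$. Replacing a scale by a comparable one changes $D_\lambda$, $\lambda^\mu$ and $\lambda^\nu$ by bounded factors.

The pairs $(f_\lambda,g_\lambda)$ and their two limits form a compact set of Tikhonov pairs. In particular, they are uniformly bounded on compact sets. Taking $z=0$ in (10) then shows that $h_\lambda$ is uniformly bounded on $\mathcal A$.

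Cover this compact set by finitely many of the neighborhoods in Lemma 2(a). Given a compact $K$ and $\delta_*>0$, we obtain $K'$, $\bar\tau$ and finitely many continuous maps $h^j$ with $h^j(0)=0$ that have the following property. For small $\varepsilon$ and every $\lambda$, each solution of (8) from $K$ stays in $K'$ and satisfies $|\tilde z-h^j(\tilde x)|\le\delta_*$ for some $j$ and all $s\ge\bar\tau\varepsilon_\lambda$.

Fix a nonzero solution $\zeta$ of (1). By Theorem 1, it is bounded and $T[\zeta]<\infty$.

*Step 1: The initial layer.* Take $K=\mathcal Q$ and $\delta_*=2^{-\bar r-1}$. Choose $\rho\in(0,\delta_*]$ such that $|h^j(x)|\le\delta_*$ for all $j$ whenever $|x|_\infty\le\rho$. Given $t_0$ with $\zeta(t_0)\neq0$, rescale with $\lambda=\|\zeta(t_0)\|$. Consider $s=\bar\tau\varepsilon_\lambda$, which corresponds to $t_1=t_0+\bar\tau\varepsilon\lambda^{-\nu}$.

If $|\tilde x|_\infty\le\rho$ at that time, then $|\tilde\zeta|_\infty\le2^{-\bar r}$, so $\|\zeta(t_1)\|\le\lambda/2$. Otherwise $\|x(t_1)\|\asymp\lambda$, and at $t_1$ we have

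$$x\ne0,\qquad |D_{\|x\|}^{-1}z|\le R_1,\tag{14}$$

for a constant $R_1$. We take $R_1\ge1+\sup_\lambda\sup_{\mathcal A}|h_\lambda|$, and call a time *good* if (14) holds.

Start at $t_0=0$ and repeat while the first alternative occurs. The scales at least halve at each step, and $\nu_0<0<\nu_\infty$, so the durations are bounded by geometric series. Either $T[\zeta]\le C\varepsilon\le T_0^*$, and we are done, or there is a good time

$$t_*\le C\varepsilon\max\{1,\|x(t_*)\|\}^{-\nu_\infty}.\tag{15}$$

*Step 2: Tracking after a good time.* Put $\delta=\varepsilon^{\gamma/\theta}$, so that $\varepsilon\delta^{1-1/\eta}=\delta^\beta$. At a good time $t_0$, rescale with $\lambda=\|x(t_0)\|$. Then $|\tilde x(0)|_\infty=1$ and $\tilde\zeta$ stays in a fixed compact set. Hence $\tilde x\in\mathcal A$ on $[0,\sigma]$ for a constant $\sigma>0$.

Extend each component of $h_\lambda|_{\mathcal A}$ to $\mathbb R^N$ with the same Hölder constant, and mollify at length $\delta^{1/\eta}$. This gives a smooth map $\bar h$ with

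$$|\bar h-h_\lambda|\le C\delta,\qquad |\partial\bar h/\partial x|\le C\delta^{1-1/\eta}\qquad\text{on }\mathcal A.$$

Let $u=\tilde z-\bar h(\tilde x)$ and $\tilde y=\tilde z-h_\lambda(\tilde x)$, so that $|u-\tilde y|\le C\delta$. If $|u|\ge C_1\delta$ with $C_1$ large, then (10) gives

$$u^\top g_\lambda\le-(c|\tilde y|-C\delta)|g_\lambda|\le-c'|u|^{1+\beta},$$

where $c'>0$ stays fixed as $C_1$ grows. Since $\varepsilon_\lambda\le\varepsilon$, after enlarging $C_1$ we get

$$\varepsilon_\lambda\frac{d|u|}{ds}\le-c'|u|^\beta+C\delta^\beta\le-\frac{c'}2|u|^\beta\qquad\text{when }|u|\ge C_1\delta.$$

As $|u(0)|\le C$, it follows that $|\tilde y|\le C\delta$ on $[\varepsilon_\lambda J,\sigma]$, where $J=C\int_\delta^1s^{-\beta}ds$. The product $\varepsilon J$ is $O(\varepsilon)$, $O(\varepsilon\log\frac1\varepsilon)$ or $O(\delta^{1/\eta})$ according as $\beta<1$, $\beta=1$ or $\beta>1$. In every case $\varepsilon J\to0$.

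By the second line of (10), $x$ is therefore a nonvanishing solution of (11), with $\Delta=C\delta^\theta=C\varepsilon^\gamma$, on the interval

$$[\,t_0+\varepsilon J\lambda^{-\nu},\ t_0+\sigma\lambda^{-\mu}\,].\tag{16}$$

For small $\varepsilon$, the time $t_1=t_0+\frac\sigma2\lambda^{-\mu}$ lies in (16) and is again good, with a comparable scale. Because $\varepsilon J\to0$ and $\lambda^{-\nu}\le\lambda^{-\mu}$ at every scale, the interval (16) associated with $t_1$ begins before the one associated with $t_0$ ends.

Iterating from $t_*$ gives increasing good times $t_j<T[\zeta]$, with bounded scales $\lambda_j$ and $\sum_j\lambda_j^{-\mu}<\infty$. Thus $\lambda_j\to0$, and (14) gives $\zeta(t_j)\to0$. Since the origin is stable, $t_j\to T[\zeta]$.

Consequently, $x$ is a nonvanishing solution of (11) on $[t',T[\zeta])$, where $t'$ is the left endpoint of the first interval (16). By (15) and $\nu_\infty\ge\mu_\infty$,

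$$t'\le C\varepsilon(1+J)\Lambda^{-\mu_\infty},\qquad \Lambda:=\max\{1,\|x(t')\|\}.\tag{17}$$

*Step 3: Absorbing the initial layer.* Solve (3) backward in time from $x(t')$. This solution never vanishes, because the origin of (3) is stable. It can cease to exist only by becoming unbounded, which requires $|D_\Lambda^{-1}x|_\infty$ to pass from $1$ to $2$. The fields $f_\Lambda(\cdot,h_\Lambda(\cdot))$ are uniformly bounded on $\mathcal A$, so this takes at least $c\Lambda^{-\mu_\infty}$ units of time. By (17), that exceeds $t'$ for small $\varepsilon$.

Replace $x$ on $[0,t']$ by this backward solution. The result is a nonvanishing solution of (11) on all of $[0,T[\zeta])$, which proves (12).

Finally, (13) gives $\dot\Theta\le-1+C\Delta$ along (11). Hence $\mathcal T(\Delta)\le\bar T/(1-C\Delta)$ for small $\Delta$. ■

### C. Sharpness

**Theorem 3.** The following hold already for $N=M=1$.

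(a) For all $\theta,\eta\in(0,1]$ and $\beta>0$, some system satisfies all the hypotheses of Theorem 2 with $\bar T=T_0^*$, and has $T_\varepsilon^*-T_0^*\asymp\varepsilon^\gamma$ as $\varepsilon\to0$.

(b) For every positive function $\varphi$ with $\varphi(0^+)=0$, some system satisfying Assumptions 1 and 2 has $T_\varepsilon^*-T_0^*\ge\varphi(\varepsilon)$ for all small $\varepsilon$.

(c) Let $\mu_0,\nu_0\in(-1,0)$ and $\mu_\infty,\nu_\infty>0$, with $\nu_0>\mu_0$ or $\nu_\infty<\mu_\infty$. Some system with these degrees satisfies Assumption 1 and all of (H$_0$) and (H$_\infty$) except (6), yet is not GAS for any $\varepsilon>0$.

(d) Some system satisfies Assumption 1 and, globally, (4) with $\delta_1=k_1=k_2$, yet is not fixed-time stable for any $\varepsilon>0$. □

*Proof:* Throughout, the weights equal $1$ and $P(s)=\lceil s\rfloor^{1/2}+\lceil s\rfloor^2$.

*(a), (b).* Let $h=0$ outside $[1,2]$. On $[1,2]$, let $h(x)=\operatorname{dist}(x,\mathbb Z)$ if $\eta=1$. If $\eta<1$, use the Takagi–Landsberg function

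$$h(x)=\sum_{j\ge0}2^{-j\eta}\operatorname{dist}(2^jx,\mathbb Z).$$

In both cases $h$ is $\eta$-Hölder, with some constant $L$. Its oscillation on each dyadic subinterval of $[1,2]$ of length $\ell\le\frac12$ is at least $\ell^\eta/2$. For $\eta<1$, this holds because the midpoint value exceeds the average of the endpoint values by exactly $\ell^\eta/2$.

Let $\psi:\mathbb R\to[0,\frac12]$ be continuous, supported in $[\frac12,3]$, and equal to $\frac12$ on $[1,2]$. Let $\omega:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with $\omega(0)=0$. Consider

$$\dot x=-P(x)\big(1-\psi(x)\omega(|y|)\big),\qquad \varepsilon\dot z=-\big(|\zeta|^{1/2-\beta}+|\zeta|^{2-\beta}\big)\lceil y\rfloor^\beta,$$

with $g(0,0)=0$. Since $|y|\le C|\zeta|$, the right-hand side is continuous. Assumption 1 holds with $F=-P$. Conditions (H$_0$) and (H$_\infty$) hold with $\mu_0=\nu_0=-\frac12$ and $\mu_\infty=\nu_\infty=1$. The limit pairs are $(-\lceil x\rfloor^m,-|\zeta|^{m-\beta}\lceil z\rfloor^\beta)$ with $m=\frac12$ and $m=2$.

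For $\omega(s)=\min\{s,1\}^\theta$, Assumption 3 holds as well, because $h(\lambda x)$ and $\psi(\lambda x)$ vanish on $\mathcal A$ unless $\lambda\in[\frac14,6]$. The function $\Theta=T_0=\int_0^{|x|}ds/P(s)$ satisfies (13). Theorem 2 thus gives the upper bound in (a).

For the lower bound, start at $(x_0,0)$ with $x_0>2$. Then $z$ stays in $[0,\max h]$, and $x$ decreases with speed between $P/2$ and $P$. On $[1,2]$, regard $z$ and $y$ as functions of $x$. We have $|dz/dx|\le C_0|y|^\beta/\varepsilon$, with $C_0$ independent of $\omega$. Since $P\le6$ on $[1,2]$,

$$T[\zeta]\ge T_0(x_0)+\frac1{12}\int_1^2\omega(|y|)\,dx.\tag{18}$$

Let $\ell\le\frac12$ be the largest power of $2$ such that $a:=\ell^\eta/8$ satisfies $C_0\ell a^\beta\le\varepsilon a$. Then $a\asymp\varepsilon^{\gamma/\theta}$. Let $I\subset[1,2]$ be a dyadic interval of length $\ell$. If $|y|\le a$ throughout $I$, then $z$ oscillates by at most $a$ on $I$, and $h$ by at most $3a<\ell^\eta/2$. This is impossible, so $|y|>a$ somewhere in $I$.

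While $|y|\le a$, the variable $y$ changes by at most $(\varrho+8L\varrho^\eta)a$ over a distance $\varrho\ell$. For a small constant $\varrho\le\frac12$, this is less than $a/2$. Hence $|y|\ge a/2$ on a subinterval of $I$ of length $\varrho\ell$. Summing over $I$ and letting $x_0\to\infty$ in (18), we find

$$T_\varepsilon^*\ge T_0^*+c\,\omega(c\,\varepsilon^{\gamma/\theta}),$$

with $c$ independent of $\omega$. This proves (a). For (b), take $\eta=\beta=1$ and choose $\omega$ with $c\,\omega(c\varepsilon)\ge\varphi(\varepsilon)$ for small $\varepsilon$.

*(c).* Let $p(s)=\lceil s\rfloor^{1+\mu_0}+\lceil s\rfloor^{1+\mu_\infty}$ and $q(s)=\lceil s\rfloor^{1+\nu_0}+\lceil s\rfloor^{1+\nu_\infty}$. Consider

$$\dot x=p(x)-2p(z),\qquad \varepsilon\dot z=-q(z-x).$$

This pair and both of its limits are Tikhonov pairs with $h(x)=x$. Choose $\varrho\in(0,1)$ with $\varrho^{1+\mu_0}\le\frac14$. In the sector $\{x>0,\ |z|\le\varrho x\}$ we have $\dot x\ge p(x)/2$ and $|\dot z|\le q(2x)/\varepsilon$. A solution therefore cannot leave the sector at a point where $q(2x)<\varepsilon\varrho\, p(x)/2$.

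If $\nu_0>\mu_0$, this inequality holds on an interval $(0,x_\varepsilon]$. Solutions from $(x_0,0)$ with arbitrarily small $x_0>0$ then reach $x=x_\varepsilon$, so the origin is unstable. If $\nu_\infty<\mu_\infty$, it holds for all large $x$, and solutions from $(x_0,0)$ with large $x_0$ escape in finite time.

*(d).* Let $h(x)=x$, and consider

$$\dot x=-P(x)\max\{0,\,1-|y|/x^2\},\qquad \varepsilon\dot z=-P(y),$$

with $f(0,z)=0$. The right-hand side is continuous. Take $V=x^2$ and $W=y^2$. Then $k_i=\kappa_i=2$, $a_1=b_1=\frac34$ and $a_2=b_2=\frac32$, and

$$I_1\le2xP(x)\le2\tilde V^2,\qquad I_2\le2|y||P(x)|\le2\tilde V^2+2\tilde W^2.$$

Start at $x=z=\frac12$. While $x>0$, the solution satisfies $x\le\frac12$ and $0\le y\le x^2$. Indeed, $\dot y>0$ at $y=0$, whereas $\dot x=0$ and $\dot y<0$ at $y=x^2$. Hence $\varepsilon\dot z\ge-P(x^2)\ge-2z$ and $x\ge z/2$. It follows that $x(t)\ge\frac14e^{-2t/\varepsilon}>0$ for all $t$. ■

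## IV. Fixed-Time Gradient Flows With a Plant in the Loop

The closed loop studied in [1, Sec. IV] is

$$\dot x=-kG(Qz),\qquad \varepsilon\dot z=A(z-x)-k_pG(z-x),\tag{19}$$

where $G(s)=s/|s|^{\xi_1}+s/|s|^{\xi_2}$, $\xi_1\in(0,1)$, $\xi_2<0$, $k>0$ and $Q=Q^\top\succ0$. Let $\underline\lambda(Q)$ be the smallest eigenvalue of $Q$, and $\bar\sigma(A)$ the largest singular value of $A$. We assume $k_p>\bar\sigma(A)$, which is implied by the gain condition in [1].

**Proposition 1.** The origin of (19) is fixed-time stable for small $\varepsilon$. Moreover, $T_\varepsilon^*\to T_0^*$ and $T_\varepsilon^*\le T_0^*+O(\varepsilon^{1/(1-\xi_2)})$, where

$$T_0^*=\frac{\pi}{k\,\underline\lambda(Q)\,(\xi_1-\xi_2)\,\sin\frac{\pi\xi_1}{\xi_1-\xi_2}}.$$

□

*Proof:* Here $h(x)=x$. Since $|y|\le|G(y)|$, we have $y^\top g\le-(k_p-\bar\sigma(A))|y||G(y)|$ and $|g|\asymp|G(y)|$.

Along the reduced system, $s=|Qx|$ satisfies $\dot s\le-k\underline\lambda(Q)(s^{1-\xi_1}+s^{1-\xi_2})$, with equality along an eigenvector for $\underline\lambda(Q)$. Thus Assumption 1 holds, and

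$$\Theta(x)=\frac1{k\underline\lambda(Q)}\int_0^{|Qx|}\frac{ds}{s^{1-\xi_1}+s^{1-\xi_2}}$$

has supremum $T_0^*$. Euler's beta integral gives the stated value. The reduced solutions are unique, since $F$ is smooth away from the stable origin.

With unit weights, (H$_0$) and (H$_\infty$) hold with $\mu_0=\nu_0=-\xi_1$ and $\mu_\infty=\nu_\infty=-\xi_2$. The limit pairs are $(-kQz/|Qz|^{\xi_i},\,-k_py/|y|^{\xi_i})$. The function $\Theta$ satisfies (13). The bounds on $g$ give the last line of (10) with $\beta=1-\xi_2$. The first two lines hold with $\theta=\eta=1$, because $f_\lambda$ is uniformly bounded on bounded sets and uniformly Lipschitz near $\{z=x\in\mathcal A\}$. Theorems 1 and 2 apply. ■

The planar example of [6, Sec. III-C], with zero inputs, is

$$\dot x=-\lceil z\rfloor^{2/5}-\lceil z\rfloor^{6/5},\qquad \varepsilon\dot z=-\lceil z-x\rfloor^{1/3}-\lceil z-x\rfloor^{9/7}.$$

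It satisfies (H$_0$) and (H$_\infty$) with unit weights, so $T_\varepsilon^*\to5\sqrt2\,\pi/4\approx5.55$. The Lyapunov bound reported in [6], for $\varepsilon=0.01$, is $18.15$.

## V. High-Order Example With a Non-Differentiable Quasi-Steady State

Consider a chain of integrators driven through a fast actuator:

$$\begin{aligned}
&\dot x_i=x_{i+1}\quad(i<N),\qquad \dot x_N=z,\\
&\varepsilon\dot z=-\lceil z-h(x)\rfloor^{q_0}-\lceil z-h(x)\rfloor^{q_\infty}.
\end{aligned}\tag{20}$$

Fix $-1<\mu_0<0<\mu_\infty<1/N$. At the end $e$, give $z$ the weight $1$ and $x_i$ the weight $1-(N+1-i)\mu_e$. Let $h$ be continuous, with $\lambda^{-1}h(D_\lambda\cdot)\to h_e$ as $\lambda\to e$. Suppose that each of the feedbacks $h,h_0,h_\infty$ renders the origin of the chain GAS. Such feedbacks are designed in [4, Sec. 4]. They stabilize the chain in fixed time, so $h$ is not $C^1$, and the singular perturbation theorems of [1], [6] do not apply to (20).

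**Proposition 2.** If $0<q_0\le1+\mu_0$ and $q_\infty\ge1+\mu_\infty$, then the origin of (20) is fixed-time stable for small $\varepsilon$, and $\limsup_{\varepsilon\to0}T_\varepsilon^*\le T_0^*$. □

*Proof:* Assumption 1 is immediate. With $\nu_e=q_e-1$, we have $f_\lambda=f$ and $g_\lambda\to-\lceil z-h_e(x)\rfloor^{q_e}$. The limits are Tikhonov pairs, and the conditions on $q_0,q_\infty$ are exactly (6). Theorem 1 applies. ■

## VI. Conclusions

For systems with globally asymptotically stable reduced and boundary layer dynamics, fixed-time stability follows from conditions at the origin and at infinity alone. At either place, a stable homogeneous approximation with ordered degrees can replace both the interconnection inequalities and the differentiability of the quasi-steady state. Under these conditions the settling time of the reduced system is recovered in the limit, provided its solutions are unique. In the homogeneous case, Hölder and sector conditions yield a bound with a sharp exponent. The proofs use compactness and do not give a numerical value for $\varepsilon^*$. Computable thresholds and systems with inputs are not addressed here.
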